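# GRATIS: The Optimal Constant for Distributed Convex Optimization with Communication Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Richtárik call compression *free* for their accelerated method CANITA when the compression parameter $\omega$ is at most $n^{1/3}$, where $n$ is the number of machines. Later work extended this range to $\omega\le\sqrt n$. Both statements hide a constant factor. Without compression, however, the complexity of $L$-smooth convex minimization is known with its constant: error $\epsilon$ from initial distance $R$ takes $(1+o(1))\sqrt{LR^2/\epsilon}$ rounds. We ask whether compression can leave this constant intact.

We propose a method, called GRATIS, that uses one gradient and one compressed message per machine per round. If $\rho:=8\omega(1+\omega)/n<1$, it needs at most
$$\Big(1+\frac{16\omega}{n}\Big)\sqrt{\frac{LR^2}{\epsilon}}+O\Big(\frac{\sqrt n}{1-\rho}\log\frac1\epsilon\Big)$$
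rounds, and data heterogeneity enters only inside the logarithm. As $n$ grows, the optimal constant $1$ is therefore attained whenever $\omega/\sqrt n$ stays below $1/\sqrt8$. We also prove that no linear-span method attains it when $\omega/\sqrt n$ tends to a limit above $1/\sqrt2$. This locates the end of the free range within a factor of two.

## 1 Introduction

In distributed and federated learning, $n$ machines cooperate through a server to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$
where only machine $i$ can access the convex, $L$-smooth function $f_i$. We fix a minimizer $x^*$, a starting point $x^0$ and a bound $R\ge\|x^0-x^*\|$.

**Definition 1.** An *$\epsilon$-solution* of (1) is a random point $\hat x$ with $\mathbb E f(\hat x)-f(x^*)\le\epsilon$.

We write $T_0:=\sqrt{LR^2/\epsilon}$ throughout. Compressing the uploads makes each round cheaper. Our subject is how many extra rounds it costs.

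### 1.1 Accelerated methods with compression

DIANA [11] controls compression noise by compressing the difference between a gradient and a learned shift. ADIANA [8] accelerates this scheme for strongly convex problems, and CANITA [9] does so for general convex problems. The leading term of CANITA's complexity is $O(T_0)$ when $\omega\le n^{1/3}$.

The best bound we know is due to He, Huang and Yuan [5]. Their analysis of ADIANA gives the leading term $O((1+\omega/\sqrt n)T_0)$, and they show that this order is optimal for linear-span methods.

### 1.2 Methods with the optimal constant

The optimized gradient method (OGM) [4, 7] has error $(1+o(1))LR^2/T^2$ after $T$ steps. Drori [3] proved a matching lower bound. By comparison, the error bound in CANITA's proof is asymptotically at least $\frac{27}{4}LR^2/T^2$, however mild the compression.

The sharp results on compression that we know concern other settings.

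- Lin, Kostina and Hassibi [10] preserve the exact linear rate of gradient methods under quantization, for a single worker holding a strongly convex objective.
- Berg Thomsen, Taylor and Dieuleveut [2] warn that claims of free compression often compare loose bounds. They compute tight rates of specific error-feedback methods under strong convexity.
- Iosub and Levy [6] move $\omega$ into lower-order terms in stochastic optimization, where the leading term comes from sampling noise.

In problem (1) with exact gradients, the lower bound of [5] shows that compression can affect the leading term itself.

### 1.3 Is compression ever really free?

> *How much can the machines compress and still match the best uncompressed gradient method, including its constant?*

We have not found this question in the literature. The factor $1+\omega/\sqrt n$ suggests that $\omega=s\sqrt n$ should cost something for every $s>0$. We show that it costs nothing on a whole interval of $s$.

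**Table 1.** Rounds needed for an $\epsilon$-solution. CANITA's rate is given in the form stated in [5].

| Algorithm | Number of rounds | Compression | Optimal constant |
|---|---|---|---|
| OGM [7] | $(1+o(1))T_0$ | no | yes |
| CANITA [9] | $O\big((1+\frac{\omega^{3/4}}{n^{1/4}}+\frac{\omega}{\sqrt n})T_0+\omega T_0^{2/3}\big)$ | yes | no |
| ADIANA [5] | $O\big((1+\frac{\omega}{\sqrt n})T_0+\omega T_0^{2/3}\big)$ | yes | no |
| **GRATIS**, $\rho<1$ | $(1+\frac{16\omega}{n})T_0+O\big(\frac{\sqrt n}{1-\rho}\log\frac1\epsilon\big)$ | yes | yes, as $n\to\infty$ |

## 2 Summary of Contributions

### 2.1 A compressed method with the optimal constant

GRATIS attains the last row of Table 1 for all independent unbiased compressors, and it never uploads an uncompressed vector (Theorem 2). Since $\rho<1$ forces $\omega<\sqrt{n/8}$, its leading constant is $1+O(n^{-1/2})$ on the entire range.

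For example, let $n=10^6$ and let each machine send one coordinate in $300$, so that $\omega=299$. The leading term then exceeds that of OGM by less than $0.5\%$. This is a high-accuracy statement: the additive term is negligible once $T_0\gg\sqrt n\log(1/\epsilon)$.

### 2.2 The free range, up to a factor of two

We define the *price of compression* $P(n,\omega)$ as the best achievable coefficient of $T_0$. If $n\to\infty$ and $\omega/\sqrt n\to s$, then
$$P\to1\quad\text{for } s<\tfrac1{\sqrt8},\qquad\qquad \liminf P>1\quad\text{for } s>\tfrac1{\sqrt2}.$$
The second statement already holds for random sparsification (Theorem 3 and Corollary 1).

### 2.3 New proof techniques

Smoothness gives each machine an inequality with some slack. OGM uses the slack that belongs to the *average* gradient, but none of the slack that belongs to the *disagreement* between machines. We make this second part pay for the compression noise. To do so, each machine evaluates its gradient at a point moved *uphill* by its untransmitted residual.

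For the lower bound, we attach a tree to the end of a Drori-type chain. The chain forces the constant $1$, and the tree forces an additional loss.

## 3 Preliminaries

For a family $z=(z_1,\dots,z_n)$ of vectors, let
$$\bar z:=\frac1n\sum_iz_i,\qquad V(z):=\frac1n\sum_i\|z_i-\bar z\|^2 .$$
Then $\frac1n\sum_i\|z_i\|^2=\|\bar z\|^2+V(z)$. Adding the same vector to every $z_i$ does not change $V(z)$.

### 3.1 Assumptions about the compression operators

**Definition 2.** An *$\omega$-compressor* is a random map $\mathcal C$ with $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

All operators $\mathcal C_i^t$ below are $\omega$-compressors, independent across machines and rounds.

**Example 1 (Random sparsification).** Draw a set of coordinates, independently of the input, that contains each coordinate with probability $1/(1+\omega)$. Multiply these coordinates by $1+\omega$ and set the others to zero. Random-$k$ sparsification is the case $1+\omega=d/k$.

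**Example 2 (Repetition).** The average of $k$ independent $\omega$-compressions of one vector is an $(\omega/k)$-compressor. Sending it takes $k$ rounds.

### 3.2 Assumptions about the functions

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

We use the following consequence [12, Theorem 2.1.5]: for all $x,y$,
$$\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2}$$
Let $H^0:=\frac1n\sum_i\|\nabla f_i(x^0)\|^2$, and let $\Delta$ be any upper bound on $2LR^2+H^0/L$.

### 3.3 Assumptions about the methods

As in [5], our lower bounds concern linear-span methods.

**Definition 3.** In each round of a *span method*, let $W_i$ be the span of all earlier compressed messages and of machine $i$'s earlier gradients. Machine $i$ evaluates $\nabla f_i$ at finitely many points of $x^0+W_i$. It then compresses and sends one vector from the span of $W_i$ and the new gradients. The output lies in $x^0$ plus the span of all compressed messages.

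The coefficients are arbitrary, and downloads are unrestricted. As in OGM and CANITA, there are no sequential local steps within a round.

Let $T^\star(\epsilon)$ be the least number of rounds in which some span method finds an $\epsilon$-solution for all dimensions, all $\omega$-compressors, and all instances satisfying Assumption 1, $\|x^0-x^*\|\le R$ and $H^0\le L^2R^2$. Any fixed larger bound on $H^0$ gives the same results. The **price of compression** is
$$P(n,\omega):=\limsup_{\epsilon\to0}\ T^\star(\epsilon)/T_0 .$$

## 4 The GRATIS Algorithm

### 4.1 GRATIS: description of the method

**Algorithm 1.** Gradient acceleration with tilted iterates and shifts (GRATIS)

**Input:** $x^0$, a shift stepsize $\alpha\in(0,1]$, and weights $0<A_0<A_1<\cdots$. Put $a_t:=A_{t+1}-A_t$.

**Initialize:** $w^0=x^0$, $h_i^0=0$ and $u_i^0=\nabla f_i(x^0)$. This counts as one round, although nothing is sent.

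**For** $t=0,1,2,\dots$

1. Set $y^t=(a_tx^t+A_tw^t)/A_{t+1}$.
2. Machine $i$ computes
$$g_i^t=\nabla f_i\big(y^t+u_i^t/L\big),\qquad m_i^t=g_i^t-h_i^t-u_i^t,$$
and sends $c_i^t=\mathcal C_i^t(m_i^t)$.
3. The server broadcasts the average $\bar c^t$.
4. Machine $i$ updates
$$h_i^{t+1}=h_i^t+\alpha(c_i^t-\bar c^t),\qquad u_i^{t+1}=m_i^t-\bar c^t-\alpha(c_i^t-\bar c^t).$$
5. Everyone sets $w^{t+1}=y^t-\bar c^t/L$ and $x^{t+1}=x^t-a_t\bar c^t/L$.

GRATIS is a span method. The shifts $h_i^t$ always sum to zero. The residual $u_i^{t+1}$ is the part of $m_i^t$ that entered neither the common step nor the shift. It is added to the next query point and subtracted from the next message.

### 4.2 GRATIS vs existing methods

- **OGM.** Without compression and with $\alpha=1$, the residuals vanish after one iteration. Steps 1 and 5 then form an OGM-type iteration. Our potential extends the one known for OGM [13].
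- **CANITA and ADIANA.** The shifts are a centered version of those in DIANA. CANITA and ADIANA learn their shifts at a randomly refreshed anchor point, which takes a second gradient and a second message. GRATIS has no anchor.
- **Error feedback.** Residual-dependent query points appear in step-ahead error feedback [15] and in [10]. Step-ahead error feedback moves *downhill* by the residual and *adds* it to the next message. GRATIS reverses both signs. Our proof borrows the device of a corrected iterate from the analysis of error feedback [14].

## 5 Convergence Results for the GRATIS Algorithm

Compression enters the analysis through the single quantity
$$\delta:=\alpha^2\omega+\frac{8\omega}{n}.$$

### 5.1 Generic convergence result

**Theorem 1.** Let Assumption 1 hold, and suppose that for all $t\ge0$
$$a_t^2\le A_t+A_{t+1}-\delta A_{t+2},\qquad \big((1-\alpha)^2+\delta\big)A_{t+2}\le A_t.\tag{3}$$
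Then for every $T\ge1$, GRATIS satisfies
$$\mathbb Ef(w^T)-f(x^*)\le\frac{LR^2+A_1\Delta}{2A_T}.$$

The proof is in Appendix A and rests on five lemmas, which are proved in Appendix C.

When $\delta$ is small, the first condition in (3) allows $A_t\approx t^2/2$, which is the growth of OGM. The second condition allows polynomial growth for large $t$ as soon as $(1-\alpha)^2+\delta<1$. A suitable $\alpha$ exists exactly when $8\omega(1+\omega)<n$. Thus the ratio $\omega^2/n$ decides whether the weights can grow, but it does not reduce their eventual rate of growth.

### 5.2 Detailed convergence result

**Theorem 2.** Let Assumption 1 hold, let $\rho:=8\omega(1+\omega)/n<1$, and let $0<\epsilon\le\Delta$. Take any $\alpha>0$ with $\frac{8\omega}n\le\alpha\le\frac1{1+\omega}$, and set
$$\sigma=\frac{\alpha(1-\rho)}6,\qquad \lambda=1-\frac\delta2(1+\sigma)^4,$$
$$b_0=\sqrt{\epsilon/\Delta},\qquad b_{t+1}=\min\{(1+\sigma)b_t,\ b_t+1\},\qquad A_t=\frac\lambda2b_t^2 .$$
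Then GRATIS finds an $\epsilon$-solution within
$$(1+\delta)\sqrt{\frac{LR^2}{\epsilon}}+\frac{7}{\alpha(1-\rho)}\log\frac{2\Delta}{\epsilon}+4\tag{4}$$
rounds. The choice $\alpha=\min\{\sqrt{8/n},\frac1{1+\omega}\}$ is admissible and gives at most
$$\Big(1+\frac{16\omega}n\Big)\sqrt{\frac{LR^2}{\epsilon}}+O\Big(\frac{\sqrt n}{1-\rho}\log\frac{2\Delta}\epsilon\Big).\tag{5}$$

The proof is in Appendix B.

For arbitrary $\omega>0$, use Example 2 with $k=\lceil20\omega/\sqrt n\rceil$, which makes $\rho\le\frac12$, and take $\alpha=1/(1+\omega/k)$. Then (4) gives $O\big((1+\omega/\sqrt n)T_0+(1+\omega)\log(2\Delta/\epsilon)\big)$ rounds. So GRATIS keeps the optimal order of the leading term outside the free range.

## 6 Lower Bounds

**Theorem 3.**

(a) For all $n$ and $\omega$, we have $P(n,\omega)\ge1$.

(b) Let $B$ be an integer with $1\le B<n/2$, and suppose that $\chi:=(1+\omega)\sqrt{\frac{2B}{(B+1)n}}>1$. Then
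$$P(n,\omega)\ge\sqrt{1-\frac{2B}n}\cdot\frac{(1+\chi)^2}{4\chi}.$$
This holds even if the compressors are restricted to random sparsification.

Part (a) is the asymptotic form of Drori's bound [3], transferred to our model. Part (b) is new. Both are proved in Appendix D.

**Corollary 1.** If $8\omega(1+\omega)<n$, then $1\le P(n,\omega)\le1+16\omega/n$. In particular, $P(n,0)=1$. If $n\to\infty$ and $\omega/\sqrt n\to s<\infty$, then:

1. $P\to1$ when $s<1/\sqrt8$;
2. $\displaystyle\liminf P\ge1+\frac{(\sqrt2s-1)^2}{4\sqrt2s}>1$ when $s>1/\sqrt2$;
3. $\limsup P\le\lfloor\sqrt8s\rfloor+1$ for every $s$.

*Proof.* The first claim and item 1 follow from (5) and Theorem 3(a). Item 2 is Theorem 3(b) with $B=\lfloor\sqrt n\rfloor$. Item 3 follows from item 1 and Example 2 with $k=\lfloor\sqrt8s\rfloor+1$. $\square$

## 7 Conclusion

With many machines, uploads can be sparsified by a factor of almost $\sqrt{n/8}$ while the optimal constant of smooth convex minimization is preserved. Beyond $\sqrt{n/2}$, no span method preserves it.

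We have not determined the exact threshold between these two values. We also leave open whether the optimal constant can be reached at $\omega=\Theta(\sqrt n)$ when all machines must query the same point, and how the constants change when sequential local steps are allowed.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[2] D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback, arXiv:2506.05271; and A tight theory of error feedback algorithms in distributed optimization, arXiv:2605.31594.

[3] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 2017.

[4] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 2014.

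[5] Y. He, X. Huang and K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.

[6] R. Iosub and K. Y. Levy. Do compress, feel uncompressed: aggressive communication compression via double momentum. arXiv:2612.32490.

[7] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 2016.

[8] Z. Li, D. Kovalev, X. Qian and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

[9] Z. Li and P. Richtárik. CANITA: faster rates for distributed convex optimization with communication compression. NeurIPS, 2021.

[10] C.-Y. Lin, V. Kostina and B. Hassibi. Differentially quantized gradient methods. *IEEE Transactions on Information Theory*, 2022.

[11] K. Mishchenko, E. Gorbunov, M. Takáč and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

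[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] C. Park, J. Park and E. K. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Applied Mathematics & Optimization*, 2023.

[14] S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[15] A. Xu, Z. Huo and H. Huang. Step-ahead error feedback for distributed training with compressed gradient. AAAI, 2021.

## Appendix A. Missing Proof for Theorem 1

We may assume $L=1$. To reduce to this case, divide $f_i,g_i,h_i,u_i,m_i,c_i$ by $L$, and replace each compressor by $x\mapsto\mathcal C(Lx)/L$, which is again an $\omega$-compressor.

Let $\mathbb E_t$ denote expectation conditional on everything before the compression in iteration $t$. By induction, all iterates have finite second moments. Averaging Steps 2 and 4 over the machines gives
$$\bar h^t=0,\qquad \bar m^t=\bar g^t-\bar u^t,\qquad \bar u^{t+1}=\bar m^t-\bar c^t.\tag{6}$$

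### A.1 Five lemmas

The machines query different points, so we first need a substitute for the function value. For a family $z$ with $q_i:=z_i-\nabla f_i(z_i)$, define
$$\mathcal F(z):=\frac1n\sum_i\Big(f_i(z_i)-\frac12\|\nabla f_i(z_i)\|^2\Big)+\frac12V(q)-f(x^*).$$

**Lemma 1.** For every $x$,
$$f(x)-f(x^*)\le\mathcal F(z)+\tfrac12\|x-\bar q\|^2.\tag{7}$$
For any second family $z'$ with $g_i:=\nabla f_i(z_i')$,
$$\mathcal F(z')-\mathcal F(z)\le\langle\bar g,\ \bar z'-\bar g-\bar q\rangle+\tfrac12V(z')-\tfrac12V(g+q).\tag{8}$$

Let $z_i^t:=y^t+u_i^t$ be the query points, with $z_i^{-1}:=x^0$, and put $F^t:=\mathcal F(z^{t-1})$. The next lemma shows the effect of the uphill move: the variance of the *message* appears with a negative sign.

**Lemma 2.** For all $t\ge0$,
$$\begin{aligned}A_{t+1}F^{t+1}-A_tF^t\le{}&a_t\langle\bar g^t,x^t-x^*\rangle+(A_t+A_{t+1})\langle\bar g^t,\bar u^t\rangle-A_{t+1}\|\bar g^t\|^2\\&+\frac{A_{t+1}}2V(u^t)-\frac{A_t}2V(m^t).\end{aligned}$$

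Next we bound the new residuals in terms of $S^t:=\|\bar m^t\|^2+V(m^t)$.

**Lemma 3.** We have $\mathbb E_t\bar u^{t+1}=0$, and
$$\mathbb E_t\|\bar u^{t+1}\|^2\le\frac\omega nS^t,\qquad \mathbb E_tV(u^{t+1})\le(1-\alpha)^2V(m^t)+\alpha^2\omega S^t.$$

We measure the distance to $x^*$ at a corrected iterate, by $D^t:=\frac12\|x^t+a_t\bar u^t-x^*\|^2$.

**Lemma 4.** For all $t\ge0$,
$$\mathbb E_tD^{t+1}=\frac12\|x^t+a_t\bar u^t-a_t\bar g^t-x^*\|^2+\frac{(a_t+a_{t+1})^2}2\,\mathbb E_t\|\bar u^{t+1}\|^2 .$$

Finally, let $s_t:=\frac12(A_t+A_{t+1}-a_t^2)$ and define the potential
$$\Phi^t:=A_tF^t+D^t+\frac{A_{t+1}}2V(u^t)+s_t\|\bar u^t\|^2.$$

**Lemma 5.** Under (3), $\mathbb E_t\Phi^{t+1}\le\Phi^t$ for all $t\ge0$.

### A.2 Proof of Theorem 1

By Lemma 5, $\mathbb E\Phi^T\le\Phi^0$. We bound the two sides.

*The final potential.* By (6) and Step 5, the average of the points $z_i^{T-1}-g_i^{T-1}$ is $y^{T-1}-\bar m^{T-1}=w^T-\bar u^T$. So (7) gives
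$$f(w^T)-f(x^*)\le F^T+\tfrac12\|\bar u^T\|^2.$$
Lemma 4 gives $\mathbb ED^T\ge\frac12a_T^2\,\mathbb E\|\bar u^T\|^2$. Also $s_T+\frac12a_T^2\ge A_T$. Hence
$$\mathbb E\Phi^T\ge A_T\,\mathbb E\big[F^T+\|\bar u^T\|^2\big]\ge A_T\big(\mathbb Ef(w^T)-f(x^*)\big).$$

*The initial potential.* We have $\bar u^0=\nabla f(x^0)$, $\|\bar u^0\|^2+V(u^0)=H^0$ and $F^0=f(x^0)-f(x^*)-\frac12\|\bar u^0\|^2$. After expanding $D^0$, the coefficient of $\|\bar u^0\|^2$ in $\Phi^0$ is $-\frac12A_0+\frac12a_0^2+s_0=\frac12A_1$. Therefore
$$\begin{aligned}\Phi^0&=\tfrac12\|x^0-x^*\|^2+A_0\big(f(x^0)-f(x^*)\big)+a_0\langle\nabla f(x^0),x^0-x^*\rangle+\tfrac12A_1H^0\\&\le\tfrac12R^2+A_1R^2+\tfrac12A_1H^0\ \le\ \tfrac12(R^2+A_1\Delta).\end{aligned}$$
Here we used $f(x^0)-f(x^*)\le\frac12R^2$ and $\|\nabla f(x^0)\|\le R$. $\square$

## Appendix B. Missing Proof for Theorem 2

Put $\Gamma:=\alpha(1-\rho)\in(0,1]$ and $Q:=(1+\sigma)^4$. Since $\sigma=\Gamma/6$, we have $Q\le\min\{2,e^\Gamma\}$.

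Let $\tau:=\alpha(1+\omega)\in[\rho,1]$. From $(1-\tau)(\tau-\rho)\ge0$ we get $\tau+\rho/\tau\le1+\rho$. Thus
$$(1-\alpha)^2+\delta=1-\alpha\Big(2-\tau-\frac\rho\tau\Big)\le1-\Gamma\le\frac1Q.\tag{9}$$
In particular $Q\delta\le1$, so $\lambda=1-Q\delta/2\in[\frac12,1]$.

*The conditions (3).* We have $A_{t+2}\le QA_t$, so (9) gives the second condition. For the first, $b_{t+1}-b_t\le1$ gives $a_t\le\frac\lambda2(b_t+b_{t+1})$, and hence $a_t^2\le\lambda(A_t+A_{t+1})$. Therefore
$$A_t+A_{t+1}-a_t^2\ge2(1-\lambda)A_t=Q\delta A_t\ge\delta A_{t+2}.$$

*The number of rounds.* Since $A_1\le b_0^2=\epsilon/\Delta$, Theorem 1 bounds the error by $(LR^2+\epsilon)/(\lambda b_T^2)$. This is at most $\epsilon$ once
$$b_T\ge b^*:=\sqrt{(T_0^2+1)/\lambda}.$$
The inequality $(1-x)^{-1/2}\le1+x$ on $[0,\frac12]$ gives $\lambda^{-1/2}\le1+\delta$. Thus $b^*\le(1+\delta)T_0+\sqrt2$. Moreover $(b^*)^2\le2T_0^2+2\le3\Delta/\epsilon$, so $b^*/b_0\le2\Delta/\epsilon$.

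The increasing function $b\mapsto b+\log b/\log(1+\sigma)$ grows by at least $1$ from $b_t$ to $b_{t+1}$. Also $\log(1+\sigma)\ge\sigma/(1+\sigma)\ge\Gamma/7$. Hence $b_T\ge b^*$ whenever
$$T\ge b^*+\frac7\Gamma\log\frac{2\Delta}\epsilon .$$
Rounding up and adding the initial round proves (4).

Finally, $\rho<1$ implies $\frac{8\omega}n<\frac1{1+\omega}$ and $\omega<\sqrt{n/8}$. So $\alpha=\min\{\sqrt{8/n},\frac1{1+\omega}\}$ is admissible. It satisfies $\delta\le16\omega/n$ and $1/\alpha\le1+\sqrt{n/8}$, which gives (5). $\square$

## Appendix C. Missing Proofs for the Five Lemmas

### C.1 Proof of Lemma 1

Completing the square in the upper bound of (2) gives
$$f_i(x)\le f_i(z_i)-\tfrac12\|\nabla f_i(z_i)\|^2+\tfrac12\|x-q_i\|^2.$$
Averaging over $i$ proves (7).

Let $q_i':=z_i'-g_i$. The lower bound of (2), with $x=z_i$ and $y=z_i'$, rearranges to
$$\Big(f_i(z_i')-\tfrac12\|g_i\|^2\Big)-\Big(f_i(z_i)-\tfrac12\|\nabla f_i(z_i)\|^2\Big)\le\langle g_i,q_i'-q_i\rangle.$$
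Write $\operatorname{Cov}(g,q):=\frac1n\sum_i\langle g_i-\bar g,q_i-\bar q\rangle$. Average over $i$ and add $\frac12V(q')-\frac12V(q)$ to obtain
$$\mathcal F(z')-\mathcal F(z)\le\langle\bar g,\bar q'-\bar q\rangle+\Big(\operatorname{Cov}(g,q')+\tfrac12V(q')\Big)-\Big(\operatorname{Cov}(g,q)+\tfrac12V(q)\Big).$$
The difference of the two brackets equals $\frac12V(g+q')-\frac12V(g+q)$. Since $g+q'=z'$, this is (8). $\square$

### C.2 Proof of Lemma 2

Let $q_i^t:=z_i^{t-1}-g_i^{t-1}$, where $g_i^{-1}:=\nabla f_i(x^0)$. We claim that
$$q_i^t=w^t-h_i^t-u_i^t.$$
For $t=0$ this is the initialization. For later indices, Steps 2, 4 and 5 give
$$w^{t+1}-h_i^{t+1}-u_i^{t+1}=y^t-h_i^t-m_i^t=y^t+u_i^t-g_i^t=q_i^{t+1}.$$

It follows that $\bar q^t=w^t-\bar u^t$ and $g_i^t+q_i^t=w^t+m_i^t$. Applying (8) with $z'=z^t$ and $z=z^{t-1}$ gives
$$F^{t+1}-F^t\le\langle\bar g^t,\ y^t-w^t+2\bar u^t-\bar g^t\rangle+\tfrac12V(u^t)-\tfrac12V(m^t).\tag{10}$$

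For $z=(x^*,\dots,x^*)$, the identity $\nabla f(x^*)=0$ gives $\bar q=x^*$ and $V(q)=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. Hence $\mathcal F(z)=0$. Applying (8) and dropping its last term gives
$$F^{t+1}\le\langle\bar g^t,\ y^t-x^*+\bar u^t-\bar g^t\rangle+\tfrac12V(u^t).\tag{11}$$

Add $A_t$ times (10) to $a_t$ times (11). The lemma follows from $A_{t+1}y^t-A_tw^t=a_tx^t$ and $2A_t+a_t=A_t+A_{t+1}$. $\square$

### C.3 Proof of Lemma 3

The errors $\xi_i:=c_i^t-m_i^t$ are conditionally independent and centered, with $\mathbb E_t\|\xi_i\|^2\le\omega\|m_i^t\|^2$. By (6), $\bar u^{t+1}=-\bar\xi$, which gives the first two claims.

Up to a vector that does not depend on $i$, the residual $u_i^{t+1}$ equals $(1-\alpha)m_i^t-\alpha\xi_i$. So
$$\mathbb E_tV(u^{t+1})=(1-\alpha)^2V(m^t)+\alpha^2\,\mathbb E_tV(\xi).$$
Finally, $\mathbb E_tV(\xi)\le\frac1n\sum_i\mathbb E_t\|\xi_i\|^2\le\omega S^t$. $\square$

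### C.4 Proof of Lemma 4

By (6), $\bar c^t=\bar g^t-\bar u^t-\bar u^{t+1}$. Therefore
$$x^{t+1}+a_{t+1}\bar u^{t+1}=\big(x^t+a_t\bar u^t-a_t\bar g^t\big)+(a_t+a_{t+1})\bar u^{t+1}.$$
The first bracket is determined before the compression in iteration $t$, and $\mathbb E_t\bar u^{t+1}=0$. So the cross term vanishes in expectation. $\square$

### C.5 Proof of Lemma 5

The first term in Lemma 4 equals
$$D^t-a_t\langle\bar g^t,x^t-x^*\rangle-a_t^2\langle\bar g^t,\bar u^t\rangle+\tfrac12a_t^2\|\bar g^t\|^2.$$
When we add Lemmas 2 and 4, the terms $a_t\langle\bar g^t,x^t-x^*\rangle$ cancel. The remaining terms that contain $\bar g^t$ are
$$2s_t\langle\bar g^t,\bar u^t\rangle-\big(s_t+\tfrac12a_t\big)\|\bar g^t\|^2\le s_t\|\bar u^t\|^2-s_t\|\bar m^t\|^2,$$
where we used $\bar m^t=\bar g^t-\bar u^t$. By the definition of $\Phi^t$,
$$\mathbb E_t\Phi^{t+1}-\Phi^t\le-s_t\|\bar m^t\|^2-\frac{A_t}2V(m^t)+\frac{A_{t+2}}2\mathbb E_tV(u^{t+1})+C_t\,\mathbb E_t\|\bar u^{t+1}\|^2,$$
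where
$$C_t:=s_{t+1}+\frac{(a_t+a_{t+1})^2}2=\frac{A_{t+1}+A_{t+2}}2+\frac{a_t^2}2+a_ta_{t+1}.$$
By (3), both $a_t^2$ and $a_{t+1}^2$ are at most $2A_{t+2}$, so $C_t\le4A_{t+2}$. Lemma 3 now gives
$$\mathbb E_t\Phi^{t+1}-\Phi^t\le\tfrac12\big(\delta A_{t+2}-2s_t\big)\|\bar m^t\|^2+\tfrac12\Big(\big((1-\alpha)^2+\delta\big)A_{t+2}-A_t\Big)V(m^t).$$
Both coefficients are nonpositive by (3). $\square$

## Appendix D. Missing Proof for Theorem 3

Number the rounds $1,\dots,T$ and let $x^0=0$. For each large $T$ we construct nonnegative, convex, $1$-smooth functions $f_i$ with a common zero $x^*$. Then $\nabla f_i(x^*)=0$, so $H^0\le\|x^*\|^2$. We show that the output $\hat x$ of every $T$-round span method satisfies
$$\mathbb Ef(\hat x)\ge(C^2-o(1))\,\frac{\|x^*\|^2}{T^2},\tag{12}$$
where $C$ is the claimed lower bound and the $o(1)$ term does not depend on the method.

This suffices. The rescaled functions $\frac{LR^2}{\|x^*\|^2}f_i\big(\frac{\|x^*\|}{R}x\big)$ are admissible and give error at least $(C^2-o(1))LR^2/T^2$. A method with fewer rounds is a $T$-round method that idles, so $P\ge C$.

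### D.1 A chain with the optimal constant

We use a simplified variant of Drori's function [3]. Let $\beta_1=\frac12$ and $\beta_{j+1}=\beta_j-\beta_j^2$. Then $\beta_j$ decreases to $0$, and $1/\beta_{j+1}-1/\beta_j=1/(1-\beta_j)\to1$. Hence $j\beta_j\to1$.

Given an integer $N$ and a number $\zeta>0$, put $r=(1,\dots,1,\zeta)\in\mathbb R^N$ and $\gamma_j=\beta_j/r_j$. Define
$$\phi(x):=\max_{v\in\mathcal V}\Big\{\langle v,r-x\rangle-\tfrac12\|v\|^2\Big\},\qquad \mathcal V:=\Big\{v\ge0:\ \sum_jv_j/\gamma_j\le1\Big\}.$$

**Lemma 6.** The function $\phi$ is convex, $1$-smooth and nonnegative, with $\phi(r)=0$ and
$$\phi(x)\ge\beta_N-\frac{\beta_N}{\zeta}x_N-\frac{\beta_N^2}{2\zeta^2}.\tag{13}$$
If $j\le N$ and $x$ is supported on $\{1,\dots,j-1\}$, then $\nabla\phi(x)$ is supported on $\{1,\dots,j\}$.

*Proof.* The function $\phi$ is a maximum of affine functions, so it is convex. The maximizer $v$ is the projection of $r-x$ onto $\mathcal V$, and $\nabla\phi(x)=-v$. Hence the gradient is $1$-Lipschitz. Clearly $\phi(r)=0$. The choices $v=0$ and $v=\gamma_Ne_N$ give $\phi\ge0$ and (13).

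For the last claim we may assume $j<N$. The optimality conditions give $v_k=(r_k-x_k-\mu/\gamma_k)_+$ for some $\mu\ge0$. Thus $v_k=(\beta_k-\mu)_+/\gamma_k$ for $k\ge j$. Feasibility requires $v_j\le\gamma_j=\beta_j$, which forces $\mu\ge\beta_j-\beta_j^2=\beta_{j+1}$. Hence $v_k=0$ for all $k>j$. $\square$

**Proof of part (a).** Take $N=T+1$, $\zeta=1$ and $f_i=\phi$ for all $i$. Use the identity as the compressor. By Lemma 6 and induction, all gradients and messages of round $t$ are supported on $\{1,\dots,t\}$. So $\hat x_N=0$, and (13) gives $f(\hat x)\ge(1-o(1))/T$. Since $\|x^*\|^2=T+1$, this is (12) with $C=1$. $\square$

### D.2 Proof of part (b)

Splitting a quadratic chain among machines goes back to [1], and [5] slows such a chain down by sparsification. We use a tree instead, and attach it to the end of $\phi$.

**The instance.** Put
$$\eta=\frac{\chi-1}{2\chi},\qquad \zeta^2=\sqrt{\frac{(B+1)n}{2B}}=\frac{1+\omega}\chi,\qquad N=\Big\lceil\frac T{1+\eta\chi}\Big\rceil,\qquad K=\Big\lceil\frac{T-N}{1+\omega}+T^{2/3}\Big\rceil.$$
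As $T\to\infty$, we have $T/N\to1+\eta\chi$ and $\zeta^2K/N\to\eta$.

Take the complete $B$-ary tree of depth $K$. Identify its root with coordinate $N$, and give every other node a new coordinate. Write $|\nu|$ for the depth of a node $\nu$. Assign the edge from $\nu$ to its $j$-th child to machine $j$ if $|\nu|$ is even, and to machine $B+j$ if $|\nu|$ is odd. The edges of any one machine are then vertex-disjoint. Listing each edge $(\nu,\nu')$ with the parent first, define
$$f_i(x)=\sum_{(\nu,\nu')\text{ assigned to }i}\frac{(x_\nu-\sqrt B\,x_{\nu'})^2}{2(B+1)}\quad(i\le2B),\qquad f_i(x)=\phi(x_1,\dots,x_N)\quad(i>2B).$$

For $i\le2B$, the Hessian of $f_i$ is an orthogonal projection, so $f_i$ is convex and $1$-smooth. All the functions vanish at the point with $x_j^*=1$ for $j<N$ and $x_\nu^*=\zeta B^{-|\nu|/2}$ on the tree. This point satisfies
$$\|x^*\|^2=N-1+(K+1)\zeta^2=(1+\eta+o(1))N.\tag{14}$$
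The compressors are those of Example 1. Unused coordinates may be added if a particular dimension is required.

**The coordinates that can be reached.** Put $\tau_j=j$ for $j\le N$. For an edge $(\nu,\nu')$ of machine $i$, let $\tau_{\nu'}$ be the first round after $\tau_\nu$ in which the random set of machine $i$ contains $\nu'$. Here we continue to draw the random sets after round $T$.

Let $I_t$ be the set of coordinates with $\tau\le t$. For $i\le2B$, let $J_t^i$ consist of $I_t$ and the children reached from $I_t$ by an edge of machine $i$. These sets increase with $t$. We claim that in round $t$:

- all compressed messages, and the gradients of machines $i>2B$, are supported on $I_t$;
- the gradients of a machine $i\le2B$ are supported on $J_{t-1}^i$.

Suppose this holds for all earlier rounds. A machine $i>2B$ queries points supported on $I_{t-1}$. By Lemma 6, its gradients and its message are supported on $I_t$.

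A machine $i\le2B$ queries points supported on $J_{t-1}^i$. Any of its edges that meets $J_{t-1}^i$ lies inside that set. Indeed, if an endpoint is in $I_{t-1}$, then the parent endpoint is in $I_{t-1}$, so the child is in $J^i_{t-1}$. If an endpoint is in $J_{t-1}^i\setminus I_{t-1}$, then by disjointness the edge is the one through which that endpoint was reached. So the gradients of machine $i$ are supported on $J_{t-1}^i$. A coordinate of $J_{t-1}^i$ that survives its sparsification in round $t$ belongs to $I_t$, by the definition of $\tau$. This proves the claim. In particular, $\hat x$ is supported on $I_T$.

For a fixed leaf $\ell$, the variable $\tau_\ell-N$ is a sum of $K$ independent geometric variables of mean $1+\omega$. Its mean is at least $T-N+T^{2/3}$, and its variance is $O(T)$. Chebyshev's inequality gives $\Pr(\tau_\ell\le T)\to0$. By Markov's inequality, the fraction $\pi$ of leaves outside $I_T$ tends to $1$ in probability. Note that $\pi$ does not depend on the method.

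**The error.** Let $x$ be supported on $I_T$, and put $X_\nu=B^{|\nu|/2}x_\nu$. The term of an edge $(\nu,\nu')$ equals
$$\frac{B}{2(B+1)}\,B^{-|\nu'|}(X_\nu-X_{\nu'})^2.$$
Here $B^{-|\nu'|}$ is the fraction of root-to-leaf paths that use this edge. Along a path that ends outside $I_T$, the value $X$ goes from $x_N$ to $0$ in $K$ steps, so its squared increments sum to at least $x_N^2/K$. Hence
$$\frac1n\sum_{i\le2B}f_i(x)\ge\frac{B}{2(B+1)n}\cdot\frac{\pi x_N^2}K=\frac{\pi x_N^2}{4\zeta^4K}.$$

Let $c:=1-2B/n\in(0,1)$. Add $c$ times (13), minimize over $x_N$, and use $c^2\le c$. For $\pi>0$ this gives
$$f(x)\ge c\beta_N\Big(1-\frac{\beta_N}{2\zeta^2}-\frac{\beta_N\zeta^2K}{\pi}\Big).$$
The bracket tends to $1-\eta$ in probability, and $f\ge0$ everywhere. Therefore $\mathbb Ef(\hat x)\ge\big(c(1-\eta)-o(1)\big)/N$. Together with (14), this yields
$$\liminf_{T\to\infty}\frac{T^2\,\mathbb Ef(\hat x)}{\|x^*\|^2}\ge c\,\frac{1-\eta}{1+\eta}(1+\eta\chi)^2\ge c\,(1-\eta)^2(1+\eta\chi)^2=c\Big(\frac{(1+\chi)^2}{4\chi}\Big)^2.$$
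This is (12) with the constant claimed in part (b). $\square$
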